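# Weak, Norm and Monotone Convergence of a Class of Penalty Methods in Vector Optimization: Exact Conditions on the Ordering Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Yang and Teo proved that each efficient point of a cone constrained vector optimization problem is a weak subsequential limit of efficient points of penalty problems. They assumed level-compactness, a lower bound on the penalty function and normality of the ordering cone. We keep their semicontinuity assumptions and use a weaker compactness condition. If the penalty direction is interior to the cone and the objective is continuous or finite dimensional, we obtain norm convergence along any sequence of sufficiently large parameters increasing to infinity. The efficient solutions can be chosen so that the objective vectors and the penalized vectors increase while the constraint violation decreases. We also determine exactly the cones for which weak, norm and, for an interior direction, monotone convergence hold for all problems of the class. Finally, for a finite dimensional objective and an interior direction, we replace compactness and continuity by a zero gap condition, keeping the lower bound and using infimum points.

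**Key words:** Efficient point, Monotone convergence, Normal cone, Penalty method, Schur property, Vector optimization with cone constraints

## 1. Introduction and Preliminaries

The convergence theory of scalar exterior penalty methods rests on a monotonicity lemma. As the penalty parameter grows, the objective values and the penalized values of the minimizers increase, and their constraint violation decreases (see [3, 16]).

For vector problems, White [14] found that parts of the scalar theory break down. Approximation of efficient points through nonlinear Lagrangians was developed in [5, 6]. Huang, Yang and Teo [8] treated cone constraints in normed spaces, and their main result on efficient points is recalled as Theorem 1.1 below.

Later convergence results use Levitin–Polyak well-posedness [7] or scalarization by a monotone auxiliary function [4]. Sufficient conditions for the convergence of efficient sets are also part of general stability theory [1, 11]. To our knowledge, these works neither produce sequences that are monotone in the cone order nor determine the cones for which the penalty method converges in a given sense.

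This paper improves Theorem 1.1 in both respects. The first three results below concern the admissible problems of Definition 1.1, which include all problems covered by Theorem 1.1.

(a) Suppose that the penalty direction is interior to the cone and the objective is continuous or finite dimensional. Then every efficient point is reached in norm by a sequence with all three scalar monotonicity properties, once finitely many parameters are discarded (Theorem 3.1). Normality is not needed, and no subsequence is taken. The analogous statement for a real parameter is false (Example 3.1).

(b) Weak convergence holds for all problems exactly when the cone is normal. Norm convergence holds for all problems exactly when, in addition, weakly null sequences in the cone are norm null (Theorem 2.2). Here the cones may have empty interior.

(c) For an interior direction, the penalized vectors can be made to increase to the efficient point in all problems exactly when the cone has a one-sided Schur property (Theorem 3.2).

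(d) For a finite dimensional objective, an interior direction and a penalty function bounded below, a zero gap condition replaces compactness and continuity. The approximating points are then infimum points (Theorem 3.3).

We now fix the notation. Let $X$, $Y$, $Z$ be real normed spaces, $C\subset Y$ a pointed closed convex cone and $K\subset Z$ a closed convex cone. Fix $e\in C\setminus\{0\}$ and $\alpha>0$. We write $y\le y'$ if $y'-y\in C$, and call $\{y_n\}$ *increasing* if $y_n\le y_{n+1}$ for all $n$. Let $C^*$ be the positive polar cone of $C$. Then $y\in C$ if and only if $\lambda(y)\ge0$ for all $\lambda\in C^*$. In particular, $C^*$ separates points, and we can fix $\lambda_0\in C^*$ with $\lambda_0(e)=1$.

If $e\in\operatorname{int}C$, the set $\Delta=\{\lambda\in C^*:\lambda(e)=1\}$ is bounded and weak* compact, and
$$\xi(y):=\min\{t\in\mathbb R:y\le te\}=\max_{\lambda\in\Delta}\lambda(y).$$
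The function $\xi$ is continuous and monotone, and $\xi(y+te)=\xi(y)+t$.

The problem under study is
$$(\mathrm{VP})\qquad \inf f(x)\quad\text{s.t.}\quad x\in X_1,\ \ g(x)\in-K,$$
where $X_1\subset X$ is closed, $f:X_1\to Y$ and $g:X_1\to Z$. Its feasible set $X_0$ is assumed nonempty. Except in Section 3.3, we assume as in [8] that $g$ is continuous and that $\lambda(f)$ is lower semicontinuous (l.s.c.) for every $\lambda\in C^*$. With $p(x)=[d_{-K}(g(x))]^\alpha$, where $d_{-K}$ is the distance to $-K$, the penalty problems are
$$(\mathrm{PVP}_r)\qquad \inf_{x\in X_1}F_r(x),\qquad F_r(x)=f(x)+rp(x)e,\quad r>0.$$

A point $y\in\operatorname{cl}A$ is an *infimum point* of $A\subset Y$ if no $a\in A\setminus\{y\}$ satisfies $a\le y$. It is an *efficient point* if also $y\in A$. Let $E$ and $E_r$ be the sets of efficient points of $f(X_0)$ and $F_r(X_1)$, and let $E_r'\supset E_r$ be the set of infimum points of $F_r(X_1)$. An *efficient solution* of $(\mathrm{PVP}_r)$ is a point $x\in X_1$ with $F_r(x)\in E_r$.

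**THEOREM 1.1** ([8, Theorem 2.1(iii)]). *Let $e\in\operatorname{int}C$ and $k^0\in\operatorname{int}K$, and assume:*

(H1) *for some $\theta_0>0$, $\xi(f)$ has compact sublevel sets on $\{x\in X_1:g(x)\in\theta_0k^0-K\}$;*

(H2) *$\xi(f)+r_0p\ge m_0$ on $X_1$ for some $r_0>0$ and $m_0\in\mathbb R$;*

(H3) *$Y^*=C^*-C^*$.*

*If $r_n\uparrow+\infty$, then each $\bar y\in E$ is the weak limit of points $y_k\in E'_{r_{n_k}}$ for some subsequence $\{n_k\}$.*

For $y\in Y$ put $L_r(y)=\{x\in X_1:F_r(x)\le y\}$. These sets are closed and decrease as $r$ grows. Applying $\lambda_0$ shows that
$$\bigcap_{r>0}L_r(y)=\{x\in X_0:f(x)\le y\}.\tag{1}$$

**DEFINITION 1.1.** (VP) is *admissible* if, for each $y\in Y$, the set $L_r(y)$ is compact for some $r>0$.

**DEFINITION 1.2.** A sequence $\{u_k\}$ is *$C^*$-null* if $\lambda(u_k)\to0$ for all $\lambda\in C^*$. We consider three conditions on $C$, the last one only when $e\in\operatorname{int}C$.

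(W) Every $C^*$-null sequence in $C$ converges weakly to $0$.

(N) Every $C^*$-null sequence in $C$ converges in norm to $0$.

(M) If $-be\le u_k\le be$ for some $b>0$ and $\limsup_k\lambda(u_k)\le0$ for all $\lambda\in C^*$, then $\limsup_k\xi(u_k)\le0$.

The cone $C$ is *normal* if there is $c>0$ such that $0\le u\le v$ implies $\|u\|\le c\|v\|$.

**PROPOSITION 1.1.** *Conditions* (W), (H3) *and normality of $C$ are equivalent. Condition* (N) *holds if and only if $C$ is normal and every weakly null sequence in $C$ is norm null.*

*Proof.* By Krein's theorem, $C$ is normal if and only if (H3) holds [13, Chapter V, §3]. Clearly (H3) implies (W). If $C$ is not normal, there are $0\le u_k\le v_k$ with $\|v_k\|\to0$ and $\|u_k\|\to\infty$. Then $\{u_k\}$ is $C^*$-null and unbounded, so (W) fails. The second assertion follows from the first. □

## 2. Weak and Norm Convergence of Efficient Points

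This section describes the efficient points of an admissible problem in terms of the penalty problems. It then identifies the cones for which the approximation is weak or in norm. Neither $C$ nor $K$ is required to have interior points.

The first lemma collects known arguments. Part (i) is implicit in the proof of [8, Theorem 2.1], and part (ii) is the existence argument of [2].

**LEMMA 2.1.** (i) *If $e\in\operatorname{int}C$, $k^0\in\operatorname{int}K$, and* (H1) *and* (H2) *hold, then* (VP) *is admissible.*

(ii) *If $L_r(y)$ is compact and $x\in L_r(y)$, then $(\mathrm{PVP}_r)$ has an efficient solution $x'$ with $F_r(x')\le F_r(x)$. If* (VP) *is admissible, then $E\ne\emptyset$.*

(iii) *If $X_1$ is compact, then* (VP) *is admissible and $E_r'=E_r$ for all $r$.*

*Proof.* (i) For $x\in L_r(y)$ we have $\xi(f(x))\le\xi(y)$ and $(r-r_0)p(x)\le\xi(y)-m_0$. When $r$ is large, the second inequality forces $g(x)\in\theta_0k^0-K$. Then $L_r(y)$ is a closed subset of a compact set.

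(ii) Consider a chain in $F_r(X_1)\cap(F_r(x)-C)$. As $z$ runs over it, the sets $L_r(z)$ are nonempty, compact and nested. A common point gives a lower bound for the chain, so Zorn's lemma yields $x'$. The same argument applies to $f$ on the compact set (1), with $y\in f(X_0)$.

(iii) Admissibility is clear. Let $F_r(x_k)\to y\in E_r'$, and let $x$ be a cluster point of $\{x_k\}$. Lower semicontinuity gives $F_r(x)\le y$, hence $F_r(x)=y$. □

**THEOREM 2.1.** *Let* (VP) *be admissible. A point $\bar y\in Y$ belongs to $E$ if and only if $E_r\cap(\bar y-C)\neq\emptyset$ for all large $r$ and*
$$\lim_{r\to+\infty}\sup\{\lambda(\bar y-y):y\in E_r\cap(\bar y-C)\}=0\quad\forall\lambda\in C^*.\tag{2}$$

*Proof.* Let $\bar y\in E$. By Lemma 2.1(ii), $E_r\cap(\bar y-C)\ne\emptyset$ for large $r$. Fix $\lambda\in C^*$ and $\epsilon>0$. For large $r$, the sets
$$\{x\in L_r(\bar y):\lambda(f(x))\le\lambda(\bar y)-\epsilon\}$$
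are compact and nested. Their intersection is empty by (1) and the efficiency of $\bar y$, so they are eventually empty. Since $0\le\bar y-F_r(x)\le\bar y-f(x)$ on $L_r(\bar y)$, we obtain (2).

Conversely, suppose that both conditions hold. The sets $L_r(\bar y)$ are nonempty and eventually compact, so (1) gives $x\in X_0$ with $f(x)\le\bar y$. For any such $x$ and large $r$, Lemma 2.1(ii) provides $y_r\in E_r$ with $y_r\le f(x)$. Then
$$0\le\lambda(\bar y-f(x))\le\lambda(\bar y-y_r)\to0\quad\forall\lambda\in C^*.$$
Thus $f(x)=\bar y$ for every such $x$, which means that $\bar y\in E$. □

**THEOREM 2.2.** *Fix $Y$, $C$, $e$ and $\alpha$, and let $\tau$ be the weak (respectively, the norm) topology of $Y$. The following statements are equivalent.*

(i) *For every admissible problem, every $\bar y\in E$ and every $r_n\to+\infty$, the sets $E_{r_n}\cap(\bar y-C)$ are eventually nonempty, and every sequence chosen from them $\tau$-converges to $\bar y$.*

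(ii) *For every problem with $X_1\subset\mathbb R$ compact, $Z=\mathbb R$ and $K=\mathbb R_+$, each $\bar y\in E$ is the $\tau$-limit of points $y_n\in E'_{r_n}$ for some $r_n\to+\infty$.*

(iii) *$C$ satisfies* (W) *(respectively,* (N)*).*

*Proof.* Theorem 2.1 gives (iii)⇒(i), and (i)⇒(ii) is clear.

Suppose that (iii) fails. Then some $C^*$-null sequence $\{u_k\}\subset C$ stays outside a $\tau$-neighbourhood of $0$. Put
$$X_1=\{0\}\cup\{1/k:k\ge1\},\quad g(x)=|x|^{2/\alpha},\quad f(0)=0,\quad f(1/k)=-u_k-e/k.$$
Each $\lambda(f)$ with $\lambda\in C^*$ is continuous, $E=\{0\}$, and
$$F_r(1/k)=-u_k+(r/k^2-1/k)e.$$
For $k>r$ this vector lies in $-C\setminus\{0\}$. Hence $0\notin E_r=E_r'$.

Assume that $r_n\to+\infty$ and that $y_n\in E'_{r_n}$ $\tau$-converges to $0$. Write $y_n=-u_{k_n}+c_ne$, where $c_n=r_n/k_n^2-1/k_n$. The numbers $c_n=\lambda_0(y_n)+\lambda_0(u_{k_n})$ are bounded, which forces $k_n\to\infty$. The same identity then gives $c_n\to0$. So $u_{k_n}$ $\tau$-converges to $0$, a contradiction. Therefore (ii) fails. □

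*Remark 2.1.* (a) Theorem 2.2 contains Theorem 1.1, by Lemma 2.1(i) and Proposition 1.1. When $e\in\operatorname{int}C$, the problems in statement (ii) satisfy (H1) and (H2). Hence (H3) cannot be dropped from Theorem 1.1 for any cone that violates it.

(b) For the positive cone of a Banach lattice, (N) is the positive Schur property [15]. The positive cone of $L^1[0,1]$ satisfies (N), although it has no interior. The positive cones of $C[0,1]$ and $L^q[0,1]$, $1<q<\infty$, satisfy (W) but not (N), as normalized nonnegative functions with disjoint supports show.

## 3. Monotone Convergence of Efficient Points

From now on $e\in\operatorname{int}C$, and $r_n\uparrow+\infty$ means that $0<r_1<r_2<\cdots$ and $r_n\to+\infty$.

### 3.1. CONSTRUCTION OF MONOTONE SEQUENCES

We call $f$ *$C$-l.s.c.* on a set $L$ if, for all $x\in L$ and $\epsilon>0$, we have $f(x')\ge f(x)-\epsilon e$ for all $x'\in L$ near $x$.

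The following lemma is a one-step version of the scalar argument of [3, 16].

**LEMMA 3.1.** *Let $0<r<s$, let $x$ be an efficient solution of $(\mathrm{PVP}_s)$, and let $x'\in X_1$ satisfy $F_r(x')\le F_r(x)$. Then $p(x')\ge p(x)$ and*
$$f(x)-f(x')\ge r(p(x')-p(x))e,\qquad F_s(x)-F_r(x')\ge(s-r)p(x)e.\tag{3}$$

*Proof.* Both inequalities in (3) restate $F_r(x')\le F_r(x)$. So does
$$F_s(x')\le F_s(x)+(s-r)(p(x')-p(x))e,$$
and the efficiency of $x$ now excludes $p(x')<p(x)$. □

The lemma yields monotone sequences of any finite length, built backwards from the last parameter. One cannot simply pass to the limit, because a limit of efficient points need not be efficient. The proof below instead joins pieces of different finite sequences.

**THEOREM 3.1.** *Let $\bar y\in E$ and $r_n\uparrow+\infty$, and suppose that $L=L_{r_1}(\bar y)$ is compact.*

(i) *If $f$ is $C$-l.s.c. on $L$, there are efficient solutions $x_n$ of $(\mathrm{PVP}_{r_n})$ such that $y_n=F_{r_n}(x_n)$ satisfies*
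$$y_n\le y_{n+1}\le\bar y\quad\forall n,\qquad\xi(\bar y-y_n)\to0.\tag{4}$$

(ii) *Suppose that $f(L)$ is relatively compact, as is the case if $f$ is continuous or $\dim Y<\infty$. Then there are efficient solutions $x_n$ satisfying* (4) *and*
$$f(x_n)\le f(x_{n+1}),\qquad p(x_n)\ge p(x_{n+1})\quad\forall n.\tag{5}$$
*Moreover, $r_np(x_n)\to0$, and both $f(x_n)$ and $y_n$ converge to $\bar y$ in norm.*

*Proof.* Each $\lambda(f)$ with $\lambda\in C^*$ is bounded on $L$. If $\dim Y<\infty$, then $C^*$ spans $Y^*$, so $f(L)$ is indeed relatively compact. If $f(L)$ is relatively compact and $z_k\to z$ in $L$, every cluster point of $\{f(z_k)\}$ lies in $f(z)+C$. Thus $f$ is $C$-l.s.c. on $L$ in both parts.

Write $L_n=L_{r_n}(\bar y)$, and let $S_n$ be the set of efficient solutions of $(\mathrm{PVP}_{r_n})$ that lie in $L_n$. By Lemma 2.1(ii), for each $x\in L_n$ we can choose $\pi_n(x)\in S_n$ with $F_{r_n}(\pi_n(x))\le F_{r_n}(x)$. Call a pair $(x',x)\in S_n\times S_{n+1}$ *ordered* if
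$$F_{r_n}(x')\le F_{r_{n+1}}(x),\qquad f(x')\le f(x),\qquad p(x')\ge p(x).$$
By Lemma 3.1, $(\pi_n(x),x)$ is ordered for every $x\in S_{n+1}$.

*Step 1: convergence.* For $\epsilon>0$, the set $O_\epsilon=\{x\in L:\xi(\bar y-f(x))<\epsilon\}$ is open in $L$. It contains $\bigcap_nL_n=L\cap X_0$, on which $f=\bar y$. By compactness, $L_n\subset O_\epsilon$ for large $n$. Hence there are $\epsilon_n\to0$ such that
$$\bar y-\epsilon_ne\le f(x)\le F_{r_n}(x)\le\bar y,\qquad r_np(x)\le\epsilon_n\qquad\forall x\in L_n.\tag{6}$$
So $\xi(\bar y-F_{r_n}(x_n))\to0$ for any choice of $x_n\in S_n$. In case (ii), (6) shows that $\bar y$ is the only cluster point of the relatively compact sequence $\{f(x_n)\}$, which gives the norm convergence. Only monotonicity remains to be arranged.

*Step 2: the exact case.* Suppose that $\bar y\in E_{r_N}$ for some $N$, and write $\bar y=f(\bar x)$ with $\bar x\in X_0$. For $n\ge N$ we have $F_{r_N}\le F_{r_n}$, hence $\bar x\in S_n$. Put $x_n=\bar x$ for $n\ge N$, and $x_n=\pi_n(x_{n+1})$ for $n=N-1,\dots,1$. All consecutive pairs are ordered, and both parts follow.

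*Step 3: a lower bound on the violation.* Assume from now on that $\bar y\notin E_{r_n}$ for all $n$. We claim that
$$\delta_n:=\inf_{x\in S_n}p(x)>0.\tag{7}$$
Take $z\in S_{n+1}$. It is infeasible, since otherwise $\bar y=f(z)\in E_{r_{n+1}}$. Hence $F_{r_n}(z)\le\bar y-ce$ with $c=(r_{n+1}-r_n)p(z)>0$. If $x\in O_c$, then $F_{r_n}(x)\ge\bar y-c'e$ for some $c'<c$, so $x\notin S_n$. Thus $S_n$ lies in the compact set $L\setminus O_c$, which misses $X_0$. This proves (7).

*Step 4: proof of* (i). Let $c_n=(r_{n+1}-r_n)\delta_{n+1}$. Each $z\in L_{n+1}$ has a neighbourhood in $L$ on which $F_{r_n}\ge F_{r_n}(z)-c_ne$. Cover $L_{n+1}$ by finitely many of these neighbourhoods, and let $D_n\subset S_n$ consist of the corresponding points $\pi_n(z)$. For each $x\in S_{n+1}$ there is then $d\in D_n$ with
$$F_{r_n}(d)\le F_{r_n}(x)+c_ne\le F_{r_{n+1}}(x).$$
Consider the tuples in $D_1\times\cdots\times D_n$, $n\ge1$, whose penalized values increase. They form a finitely branching tree. Working backwards from a point of $D_n$ shows that it has nodes of every length. By König's lemma it has an infinite branch, which satisfies (4).

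*Step 5: proof of* (ii). For each $N$ choose $x_N^N\in S_N$, and put $x_n^N=\pi_n(x_{n+1}^N)$ for $n<N$. By (6), the relative compactness of $f(L)$ and a diagonal argument, there is an infinite set $\mathcal N$ such that, for every $n$,
$$f(x_n^N)\to a_n,\qquad p(x_n^N)\to q_n\qquad(N\in\mathcal N,\ N\to\infty).$$
Lemma 3.1, (6) and (7) give $q_n\ge q_{n+1}>0$ and $q_n\to0$. Hence the set
$$J=\{n:q_n>q_{n+1}\}=\{n_1<n_2<\cdots\}$$
is infinite. Put $b_n=a_n+r_nq_ne$. Passing to the limit in (3), we get
$$a_{n+1}-a_n\ge r_n(q_n-q_{n+1})e,\qquad b_{n+1}-b_n\ge(r_{n+1}-r_n)q_{n+1}e.$$
For $n\in J$, both differences lie in $\operatorname{int}C$ and $q_n>q_{n+1}$. These are open conditions. So there is $N(n)>n$ such that $(x_n^N,x_{n+1}^{N'})$ is ordered for all $N,N'\in\mathcal N$ with $N,N'\ge N(n)$, even if $N\neq N'$.

Choose $N_1<N_2<\cdots$ in $\mathcal N$ with $N_j\ge N(n_j)$. With $n_0=0$, define
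$$x_n=x_n^{N_j}\qquad\text{for }n_{j-1}<n\le n_j.$$
Consecutive points in the same block form an ordered pair by Lemma 3.1. The pair $(x_{n_j},x_{n_j+1})$ is ordered because $N_j,N_{j+1}\ge N(n_j)$. This proves (4) and (5). □

*Remark 3.1.* (a) For an admissible problem, $L$ is compact once finitely many $r_n$ are discarded. In particular, part (ii) strengthens the finite dimensional result [8, Theorem 2.2] with no additional hypothesis.

(b) Say that $C$ has a *bounded base* if some $\lambda\in C^*$ satisfies $\lambda(u)\ge\|u\|$ on $C$. This always holds if $\dim Y<\infty$. The sequence in (4) then has finite length: $\sum_n\|y_{n+1}-y_n\|\le\lambda(\bar y-y_1)$.

The gaps $r_{n+1}-r_n$ in Theorem 3.1 may be arbitrarily small. Nevertheless, the sequence cannot be replaced by an interval.

**EXAMPLE 3.1.** Let $Y=\mathbb R^3$, $C=\{y:y_1\ge(y_2^2+y_3^2)^{1/2}\}$, $e=(1,0,0)$ and $K=\mathbb R_+$. The vectors $v_k=k^{-1}(1,\cos k^{-1},\sin k^{-1})$, $k\ge 1$, lie on distinct extreme rays of $C$. Put $v_\infty=0$ and $1/\infty=0$, and define
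$$X_1=\{(t,1/k):1\le k\le\infty,\ 1/k\le t\le1\},\quad f(t,1/k)=-2te-v_k,\quad g(t,1/k)=t^{2/\alpha}.$$
Then $X_1$ is compact, $f$ is continuous and $E=\{0\}$. We show that no increasing function $y(\cdot)$ on an interval $[R,\infty)$, $R\ge1$, satisfies $y(r)\in E_r$ for all $r$.

For $r\ge1$, every point of $E_r$ has the form
$$z_k(r)=h_k(r)e-v_k,\qquad h_k(r)=\min_{1/k\le t\le1}(rt^2-2t).$$
Here $h_k(1)=-1$ and $h_k'(r)=\max\{1/r,1/k\}^2$. So $h_k-h_j$ is nonnegative and nondecreasing when $j>k$. The point $z_\infty(r)$ is never efficient, because $z_k(r)=z_\infty(r)-v_k$ for $k\ge r$.

For finite $k$ and $j\ne k$, we have $z_j(r)\le z_k(r)$ exactly when $h_k(r)-h_j(r)\ge\xi(v_k-v_j)$. The right side is positive, so only $j>k$ can occur. Hence $I_k=\{r\ge1:z_k(r)\in E_r\}$ is an initial segment of $[1,\infty)$. It is bounded, since $h_k-h_\infty\to\infty$.

Suppose that $y(r)=z_{k(r)}(r)\in E_r$ is increasing. Fix $s\geq R$, put $k=k(s)$, and let $a$ be the infimum of those $r\in[R,s]$ for which $k(\cdot)=k$ on $[r,s]$. Then $y(a)\le z_k(a)$ and $a\in I_k$, so $y(a)=z_k(a)$.

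Assume that $a>R$. Every cluster point of $y(r)$ as $r\uparrow a$ lies in $F_a(X_1)$ and below $y(a)$, so $y(r)\to y(a)$. The last two coordinates now force $k(r)=k$ just to the left of $a$, contrary to the definition of $a$. Thus $k(s)=k(R)$ for all $s\ge R$, which contradicts the boundedness of $I_{k(R)}$.

### 3.2. THE CONES THAT ALLOW MONOTONE CONVERGENCE

Under the standing assumptions, $f$ need not be $C$-l.s.c. We now determine when (4) can be achieved regardless.

**THEOREM 3.2.** *Fix $Y$, $C$, $e\in\operatorname{int}C$ and $\alpha$. The following statements are equivalent.*

(i) *For every admissible problem, every $\bar y\in E$ and every $r_n\uparrow+\infty$ with $L_{r_1}(\bar y)$ compact, there are $y_n\in E_{r_n}$ satisfying* (4).

(ii) *For every problem with $X_1\subset\mathbb R^2$ compact, $Z=\mathbb R$ and $K=\mathbb R_+$, and every $r_n\uparrow+\infty$, some sequence $y_n\in E'_{r_n}$ is increasing from some index on.*

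(iii) *$C$ satisfies* (M).

*Proof.* The implication (i)⇒(ii) is clear.

(iii)⇒(i). Let $L=L_{r_1}(\bar y)$. We first show that $\xi(\bar y-f)$ is bounded on $L$. Otherwise, choose $x_k\in L$ and $\lambda_k\in\Delta$ with $\lambda_k(\bar y-f(x_k))\ge4^k$, and put $\lambda=\sum_k2^{-k}\lambda_k\in C^*$. Since $\bar y-f(x_k)\in C$, we get $\lambda(\bar y-f(x_k))\ge2^k$. This is impossible, because $\lambda(f)$ is bounded below on $L$.

If $x_k\to x$ in $L$, we may therefore apply (M) to $u_k=f(x)-f(x_k)$. It shows that $f$ is $C$-l.s.c. on $L$, and Theorem 3.1(i) applies.

(ii)⇒(iii). Suppose that (M) fails. After passing to a subsequence and rescaling, we have $b\ge1$ and vectors $u_k$ with
$$-be\le u_k\le be,\qquad\xi(u_k)=1,\qquad\limsup_k\lambda(u_k)\le0\quad\forall\lambda\in C^*.\tag{8}$$
Choose $\lambda_k\in\Delta$ with $\lambda_k(u_k)=1$, and let $\eta=1/400$. We may assume that
$$\lambda_j(u_i)\le\eta\qquad\forall i\ne j.\tag{9}$$
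Indeed, by (8), no infinite set of indices has $\lambda_i(u_j)>\eta$ for all its pairs $i<j$. Nor can it have $\lambda_j(u_i)>\eta$ for all its pairs $i<j$, since a weak* cluster point of the $\lambda_j$ would then violate (8). Ramsey's theorem gives (9) on a subsequence.

Put $\beta=1/(2000b^2)$, $T_k=8^{-k}$, $T_\infty=0$ and $u_\infty=0$. Let $X_1$ be the union of the segments $B_k=[T_k,1]\times\{T_k\}$, $1\le k\le\infty$, and define
$$f(t,T_k)=-2te-10\beta(t-T_k)u_k-\beta T_ke,\qquad g(t,T_k)=t^{2/\alpha}.$$
The set $X_1$ is compact, $X_0=\{(0,0)\}$ and $p(t,T_k)=t^2$. By (8), each $\lambda(f)$ with $\lambda\in C^*$ is l.s.c. Choose a positive integer $m$ with $\rho:=8^{1/m}\le1+\beta/10$, and let $r_n=\rho^n$.

*Claim 1. For $r=r_{mk}=8^k$, every efficient solution lies in some $B_j$ with $k\le j<\infty$.*

We have $F_r(T_k,T_k)=-(1+\beta)T_ke$. On $B_\infty$, $F_r\ge-T_ke$. On $B_i$ with $i<k$ we have $rt\ge8$, so
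$$F_r(t,T_i)\ge(rt-2-10\beta b-\beta)te\ge0.$$
None of these points is efficient, and the claim follows.

*Claim 2. Let $j<\infty$ and $s:=1/r_{n+1}\ge T_j$. If $x\in B_j$ is an efficient solution of $(\mathrm{PVP}_{r_{n+1}})$ and $F_{r_n}(x')\le F_{r_{n+1}}(x)$, then $x'\in B_j$.*

Write $r=r_{n+1}$ and $x=(s+d,T_j)$. The point $(s,T_j)$ lies in $B_j$, and
$$F_r(x)-F_r(s,T_j)=rd^2e-10\beta d\,u_j\ge(rd^2-10\beta b|d|)e.$$
Efficiency gives $|d|\le10\beta bs$. The value of $\lambda_j$ at this difference is thus at most $200\beta^2b^2s=\beta s/10$. Consequently,
$$\lambda_j(F_r(x))\le-s-10\beta(s-T_j)-\beta T_j+\beta s/10<0.\tag{10}$$
Suppose that $x'=(t,T_i)$ with $i\ne j$. By (9) and (10),
$$0>\lambda_j(F_{r_n}(x'))\ge r_nt^2-2t-10\beta\eta t-\beta T_i.$$
As $T_i\le t$, this implies $r_nt<3$, so $T_i\le t<4s$. Since $r_nt^2-2t\ge-\rho s$, we obtain
$$\lambda_j(F_{r_n}(x'))\ge-s-\beta T_i-\beta s/5.$$
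Comparison with (10) yields
$$10(s-T_j)+T_j-T_i\le 3s/10.\tag{11}$$
If $i>j$, then $T_i\le T_j/8$, and the left side of (11) is at least $7s/8$. If $i<j$, then $8T_j\le T_i<4s$, and the left side is at least $5s-4s=s$. Both cases contradict (11), which proves the claim.

Now suppose that $y_n\in E'_{r_n}$ is increasing for $n\ge n_0$. By Lemma 2.1(iii), $y_n=F_{r_n}(x_n)$ with $x_n$ efficient. Take any $k$ with $mk>n_0$. Claim 1 gives $x_{mk}\in B_j$ with $k\le j<\infty$. Applying Claim 2 for $n=mk-1,\dots,n_0$ gives $x_{n_0}\in B_j$. But $x_{n_0}$ lies in exactly one segment, and $k$ is arbitrarily large. This contradiction shows that (ii) fails. □

In reflexive spaces the conditions take a simple form. Part (i) below is a standard fact about cones, included for comparison.

**PROPOSITION 3.1.** *Let $Y$ be a reflexive Banach space and let $C$ be normal, with $e\in\operatorname{int}C$. Then*

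(i) (N) *holds if and only if $C$ has a bounded base;*

(ii) (M) *holds if and only if $\dim Y<\infty$.*

*Proof.* (i) A bounded base clearly gives (N). Assume (N), and let $A=\{u\in C:\|u\|=1\}$. Points in the weak closure of $A$ are weak limits of sequences in $A$, so $0$ is not among them. If $0$ belonged to the weakly compact set $\overline{\operatorname{co}}A\subset C$, it would be an extreme point of that set. Milman's theorem would then place it in the weak closure of $A$. So $0$ can be strictly separated from $A$, which gives a bounded base.

(ii) If $\dim Y<\infty$, a sequence as in (M) is bounded and its cluster points lie in $-C$, so (M) holds. Otherwise, $Y$ contains a weakly null sequence of unit vectors $u_k$. Condition (M), applied to $\pm u_k$, would give $-\epsilon_ke\le u_k\le\epsilon_ke$ with $\epsilon_k\to0$. This contradicts normality. □

*Remark 3.2.* Let $Y=\mathbb R\times G$ for a Banach space $G$, with $C=\{(t,w):t\ge\|w\|\}$ and $e=(1,0)$. This cone always satisfies (N). Condition (M) says that
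$$\limsup_k\|w_k\|=\sup_{\|w^*\|\le1}\limsup_kw^*(w_k)$$
for every bounded sequence in $G$. By [9, Proposition 5.1], this is the 1-Schur property of $G$, which $\ell^1$ possesses [10]. So for $G=\ell^1$ every admissible problem has monotone approximations. For $G=\ell^2$ norm convergence always holds, but monotone approximations may not exist.

### 3.3. PROBLEMS WITHOUT COMPACTNESS

In this subsection $\dim Y<\infty$, $X_1$ is any subset of $X$, and $f$ and $g$ are arbitrary maps. Put
$$U=\operatorname{cl}(f(X_0)+C),\qquad V=\bigcap_{\delta>0}\operatorname{cl}\big(f(\{x\in X_1:p(x)\le\delta\})+C\big).$$
Always $U\subset V$. The *zero gap condition* $U=V$ is the vector form of lower semicontinuity of the perturbation function, whose role in the scalar case is studied in [12]. Convergence of minimal points under conditions on the image sets is familiar from [1, 11]. The additional conclusion here is monotonicity.

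**THEOREM 3.3.** *Assume* (H2), *and let $\bar y$ be an efficient point of $V$. There is $\bar r$ such that, whenever $r_n\uparrow+\infty$ and $r_1\ge\bar r$, some increasing sequence $y_n\in E'_{r_n}$ converges to $\bar y$. In particular, if $U=V$, this holds for every efficient point of $U$.*

*Proof.* Let
$$\Gamma=\operatorname{cl}\{(f(x)+c,\,p(x)):x\in X_1,\ c\in C\}\subset Y\times\mathbb R_+.$$
Then $\Gamma+(C\times\{0\})\subset\Gamma$ and $V=\{u:(u,0)\in\Gamma\}$. Consider the auxiliary problem of minimizing $u$ over $(u,t)\in\Gamma$ subject to $t^{1/\alpha}\le0$. Its data are continuous, its penalty function is $u+rte$, and $\bar y$ is one of its efficient points.

We show that $\Gamma_r=\{(u,t)\in\Gamma:u+rte\le\bar y\}$ is compact for some $r=\bar r$. By (H2), $(r-r_0)t\le\xi(\bar y)-m_0$ on $\Gamma_r$. If all these sets were unbounded, there would be $(u_k,t_k)\in\Gamma_k$ with $\|u_k-\bar y\|\ge1$ and $t_k\to0$. The points
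$$u_k'=\bar y+(u_k-\bar y)/\|u_k-\bar y\|$$
satisfy $u_k\le u_k'\le\bar y$, so $(u_k',t_k)\in\Gamma$. A cluster point of $\{u_k'\}$ then lies in $V$, below $\bar y$ and at distance $1$ from it. This contradicts the efficiency of $\bar y$.

Theorem 3.1(ii) now gives efficient points $y_n$ of the auxiliary penalty problems that increase to $\bar y$. Fix $n$, and write $y_n=u+r_nte$ with
$$(u,t)=\lim_k(f(x_k)+c_k,\,p(x_k)),\qquad x_k\in X_1,\ c_k\in C.$$
If $\|c_k\|\ge\epsilon>0$ along a subsequence, a cluster point $c\in C\setminus\{0\}$ of $\epsilon c_k/\|c_k\|$ along it satisfies $(u-c,t)\in\Gamma$. This contradicts the efficiency of $y_n$. Hence $c_k\to0$ and $y_n\in\operatorname{cl}F_{r_n}(X_1)$. Every value of $F_{r_n}$ is also a value of the auxiliary penalty function, so $y_n\in E'_{r_n}$. □

The last result gives two situations in which the gap is zero without any compactness.

**PROPOSITION 3.2.** (i) *If $X_1$ is convex, $f$ is $C$-convex, $g$ is $K$-convex and $g(x^0)\in-\operatorname{int}K$ for some $x^0\in X_1$, then $U=V$.*

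(ii) *Let $k^0\in\operatorname{int}K$, and let $U_\theta$ and $V_\theta$ be the sets obtained on replacing $g$ by $g-\theta k^0$. Then $U_\theta=V_\theta$ for all but countably many $\theta\in\mathbb R$.*

*Proof.* (i) Let $v\in V$, and choose $x_k\in X_1$ and $c_k\in C$ with $f(x_k)+c_k\to v$ and $p(x_k)\to0$. For fixed $t\in(0,1)$, the point $(1-t)x_k+tx^0$ is feasible when $k$ is large. By convexity, $(1-t)v+tf(x^0)\in U$. Letting $t\to0$ gives $v\in U$.

(ii) For $\theta<\theta'$ we have $V_\theta\subset U_{\theta'}$, because $(\theta'-\theta)k^0\in\operatorname{int}K$. If $U_\theta\ne V_\theta$, some member of a fixed countable base of open sets of $Y$ meets $V_\theta$ and misses $U_\theta$. By the inclusion, different values of $\theta$ require different members. □
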